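# Optimal Rates for Nonparametric Frontier Estimation with Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ firms observed over $T$ periods, each with its own unknown production function of $d$ inputs. The frontier is the upper boundary of these functions. The functions have Hölder smoothness $s$, and the noise is sub-Gaussian with unknown distribution. A firm's observations are independent over time, with input densities bounded above and below. At the point of interest, inefficiency has a density that is positive at zero and has smoothness $\beta>0$. For exogenous inputs with a common density, we prove that the minimax rate for the frontier at that point is

$$T^{-\frac{s(1+\beta)}{2s+d}}+(NT)^{-\frac{s}{2s+d+s/(1+\beta)}}+(N^2T)^{-\frac{s}{4s+d}}+N^{-1},$$

up to powers of $\log N$. When $T\asymp N^\kappa$ with $0<\kappa<2+d/s$, this is polynomially faster than the rate for a single production function. If the input densities may depend on the firm's technology, the rate acquires one further term, $T^{-s/d}$, and is sharp up to factors $N^{o(1)}$. With undersmoothing and nondegenerate noise, we also obtain asymptotically exact confidence sets.

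## 1 Introduction

Efficiency is measured against a frontier, so an error in the frontier enters every efficiency score. The stochastic frontier model of Aigner, Lovell and Schmidt (1977) locates the frontier by specifying the distributions of noise and inefficiency. Schmidt and Sickles (1984) observed that a panel makes this unnecessary: one can estimate each firm separately and take the best. Park and Simar (1994) analysed this maximum in the linear model.

Kneip and Simar (1996) carried the idea to a model in which every firm has its own twice differentiable production function. For the maximum of the individual kernel estimators they gave the bound

$$\mathcal O_p\big(T^{-2/(d+4)}\log N+N^{-1}\big). \tag{1.1}$$

The first term comes from estimating one firm, and observing more firms does not reduce it. To obtain better rates, they required the production functions to be parallel. Their central question was how accuracy depends on $N$ and $T$, and (1.1) answers it only by an upper bound for one estimator.

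Later work has mostly kept a common technology. Satchachai and Schmidt (2010) reduce the bias of the maximum by a jackknife. Ben-Moshe and Genesove (2025) show that a support condition identifies the frontier with endogenous inputs, and estimate it with a parametric inefficiency distribution. In a cross section with normal noise, Goldenshluger and Tsybakov (2004) and Kneip, Simar and Van Keilegom (2015) obtain logarithmic rates. Closest in spirit to this paper, Hall and Simar (2002) show that the boundary of a smooth density can be located more precisely than the noise level when the noise is small.

Two neighbouring literatures pool information across heterogeneous units. Cai and Yuan (2011) determine the minimax rate for the mean of noisily sampled curves, which is a linear functional. Okui and Yanagi (2020) and Jochmans and Weidner (2024) correct the bias in the estimated distribution of finite-dimensional unit parameters. To our knowledge, the optimal rate for a frontier of heterogeneous functions with a smooth inefficiency density has not been determined.

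This paper determines that rate. The main finding is that **the frontier can be estimated polynomially faster than the production functions that define it, without any common shape across firms**. It suffices that the inefficiency density be positive and Hölder continuous at the boundary, as half-normal, exponential and truncated normal densities are. For example, take $s=2$, three inputs, a Lipschitz density and $T=N$. The bound (1.1) is then $N^{-2/7}\log N$, whereas the optimal rate is $N^{-1/2}$.

Several tools are borrowed. Expanding a nonlinear functional around a pilot estimator, with suitably truncated higher-order terms, goes back to Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Our truncation is the sparse tensor construction of Smolyak (1963). Cai and Yuan (2010) exploit tensor smoothness for the second moments of random curves. Two of the lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999).

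Section 2 presents the model and the optimal rates. Section 3 constructs the estimator, Section 4 gives confidence sets, and Section 5 illustrates the rates. Section 6 concludes. All proofs are in the appendices.

## 2 The general model

### 2.1 The model

We observe

$$y_{it}=h_i(x_{it})+\epsilon_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T, \tag{2.1}$$

with $x_{it}\in D=[0,1]^d$, $d\ge1$, $N\ge3$ and $T\ge1$. Fix a closed cube $D_0$ in the interior of $D$ and a point $x_0\in D_0$.

Let $\mathcal H(s,L)$ be the usual Hölder ball. Its members have derivatives of order less than $s$ bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Fix $s,\beta,\sigma>0$, $L\ge2$ and $c_0,\bar u\in(0,1/2]$.

**General Setup.**

(i) The firms are i.i.d. Each has an unobserved type, which determines $h_i\in\mathcal H(s,L)$.

(ii) The frontier $f(x)$ is the upper endpoint of the support of $h_i(x)$. The inefficiency $u_i=f(x_0)-h_i(x_0)$ has on $[0,\bar u]$ a density $q\in\mathcal H(\beta,L)$ with $q(0)\ge c_0$.

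(iii) Given the type, the pairs $(x_{it},\epsilon_{it})$ are independent over $t$, and $E(e^{\lambda\epsilon_{it}}\mid\text{type},x_{it})\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

(iv) Given the type, $x_{it}$ has a density $\rho_{it}$ on $D$ with $c_0\le\rho_{it}\le1/c_0$.

Let $\mathcal P$ be the class of laws satisfying (i)–(iv). The noise has conditional mean zero, but it may be skewed, heteroscedastic and firm-specific. The input densities may depend on $h_i$, so firms may choose their inputs in the light of their technology.

The subclass $\mathcal P_0$ of models with **exogenous inputs** also satisfies

(v) $\rho_{it}=\rho$ for one unknown nonrandom density $\rho$.

The minimax risk over a class $\mathcal Q$ is

$$\mathcal R(\mathcal Q)=\inf_{\hat f}\sup_{P\in\mathcal Q}E_P|\hat f-f(x_0)|.$$

Positive constants $c,C,A$ depend only on $d,s,\beta,\sigma,L,c_0,\bar u$ and $D_0$. We write $\Lambda=\log N$.

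### 2.2 Rates of convergence

Put $\nu=2+d/s$ and $\gamma=1/(1+\beta)$. The optimal rate for one regression function observed $T$ times is $T^{-1/\nu}$ (Stone (1980)). Define

$$r_1=T^{-\frac{1+\beta}{\nu}},\quad r_2=(NT)^{-\frac1{\nu+\gamma}},\quad r_3=(N^2T)^{-\frac1{\nu+2}},\quad r_4=N^{-1},\qquad r=\max_jr_j.$$

If $T\asymp N^\kappa$, the largest term is successively $r_1,r_2,r_3,r_4$ as $\kappa$ increases. The transitions occur at

$$\kappa_1=\frac{\nu}{1+\nu\beta}\ <\ \kappa_2=\frac{\nu+(\nu-2)\beta}{1+2\beta}\ <\ \kappa_3=\nu.$$

**Theorem 1** *(a) For all $N$ and $T$,*

$$c\max(\Lambda^{-A}r_1,r_2,r_3,r_4)\le\mathcal R(\mathcal P_0)\le C\Lambda^Ar.$$

*(b) If $T\asymp N^\kappa$ with $\kappa>\kappa_1$ and $\kappa\ne\kappa_3$, then $\mathcal R(\mathcal P_0)\asymp r$, with no logarithmic factor.*

The lower bounds hold even when the noise is known to be $N(0,\sigma^2)$ and the inputs are known to be uniform.

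For $0<\kappa<\nu$, all four terms are polynomially smaller than $T^{-1/\nu}$. In short panels the individual rate is raised to the power $1+\beta$. In the second regime only the total sample size $NT$ matters. For large $\beta$, its exponent approaches the one available when all firms share a single function. In the third regime the rate no longer depends on $\beta$, and doubling $N$ is worth as much as quadrupling $T$. In the last regime the rate is that of observing the $h_i$ exactly.

The theorem also confirms that $T$ must grow. If $T$ is bounded by a power of $\log N$, no polynomial rate in $N$ is attainable.

The next result gives the price of endogenous inputs.

**Theorem 2** *For every $\eta>0$ there is $c_\eta>0$ such that, for all $N$ and $T$,*

$$c_\eta N^{-\eta}\big(r+T^{-s/d}\big)\le\mathcal R(\mathcal P)\le C\Lambda^A\big(r+T^{-s/d}\big).$$

No instrument is used. If $\beta\le2s/d$, then $T^{-s/d}\le r_1$, and endogeneity costs at most a logarithmic factor.

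We can also consider the frontier as a function. Let $\mathcal P_0^*$ consist of the laws in $\mathcal P_0$ that satisfy (ii) at every point of $D_0$.

**Theorem 3** *For all $N$ and $T$,*

$$c\max(\Lambda^{-A}r_1,r_2,r_4)\le\inf_{\hat f}\sup_{P\in\mathcal P_0^*}E_P\int_{D_0}|\hat f(x)-f(x)|\,dx\le C\Lambda^Ar.$$

Thus $r$ is optimal for the whole frontier, up to logarithms, in the first, second and fourth regimes. In the third regime our lower bound uses the fact that (ii) is imposed at $x_0$ only, and we do not claim optimality over $\mathcal P_0^*$.

## 3 Frontier estimation

From now on $f$ stands for $f(x_0)$, and $m=\lceil\beta\rceil$.

### 3.1 An estimating equation

The proportion of firms above a level $\theta$ decreases smoothly to zero as $\theta$ rises to $f$. We locate this zero by extrapolating from levels at a distance of order $\tau$ below it.

Take a smooth kernel $W$ supported on $[1,2]$ with

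$$\int W=1,\qquad\int z^jW(z)\,dz=0\quad(1\le j\le m),\qquad\|W^{(k)}\|_\infty\le C^{k+1}(k!)^2\quad(k\ge0). \tag{3.1}$$

For instance, multiply $\exp\{-1/(z-1)-1/(2-z)\}$ by the polynomial of degree at most $m$ that solves the moment equations. The derivative bound then follows from Cauchy's inequality. Define

$$\Gamma(z)=\int_z^\infty W,\qquad g_\theta(y)=\Gamma\Big(\frac{\theta-y}{\tau}\Big),\qquad\Psi(\theta)=E\,g_\theta(h_i(x_0)).$$

Near $f$, the function $\Psi$ vanishes at $f+O(\tau^{1+\beta})$. The difficulty is to estimate $\Psi$ with a bias far below the error of any estimator of $h_i(x_0)$.

### 3.2 Estimation of $h_i(x_0)$

Let $n=\lfloor N/2\rfloor$ and $K=\lceil\Lambda\rceil$. Choose disjoint blocks of periods $I_0,\ldots,I_K$. The first two have size $\lfloor T/3\rfloor$, and the others have size $\lfloor T/(3K)\rfloor$. For an integer $J\ge0$, put

$$b_0=(\Lambda/T)^{1/(2s+d)},\qquad\delta=b_0^s,\qquad b_j=2^{-j}b_0,\qquad b=b_J,\qquad n_{lj}=|I_l|b_j^d.$$

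Let $U_j(x)$ be the vector of monomials of degree less than $s$ in $(x-x_0)/b_j$, multiplied by the indicator of $\|x-x_0\|_\infty\le b_j$. Let $e$ select the constant monomial. For $i\le n$, define the local polynomial estimators

$$\hat h_{ilj}=e'\hat G^{-1}\frac1{n_{lj}}\sum_{t\in I_l}U_j(x_{it})y_{it}, \tag{3.2}$$

with value zero if $\hat G$ is singular. There are two versions.

- In the **within** version, $\hat G=n_{lj}^{-1}\sum_{t\in I_l}U_j(x_{it})U_j(x_{it})'$.
- In the **pooled** version, $\hat G=\bar G_j$ is the average of $b_j^{-d}U_jU_j'$ over all observations of the firms $n+1,\ldots,N$.

The pooled version permits windows so small that most firms have no observation in them. In both cases, the pilot $\tilde h_i$ is the within version of $\hat h_{i00}$, and $\tilde f=\max_{i\le n}\tilde h_i$.

### 3.3 The frontier estimator

Define the increments $\Delta_{il0}=\hat h_{il0}-\tilde h_i$ and $\Delta_{ilj}=\hat h_{ilj}-\hat h_{il,j-1}$ for $1\le j\le J$. We estimate the $k$th power of $h_i(x_0)-\tilde h_i$ by

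$$S_{ik}=\sum_{\substack{j_1,\ldots,j_k\ge0\\ j_1+\cdots+j_k\le J}}\ \prod_{l=1}^k\Delta_{ilj_l}. \tag{3.3}$$

The restriction on the sum of the indices is essential. Using the finest bandwidth in every factor would inflate the variance by $2^{kJd}$. In (3.3) the inflation is only $2^{Jd}$, while the bias still contracts by $2^{-Js}$, up to logarithmic factors.

The corrected scores and their average are

$$Z_i(\theta)=g_\theta(\tilde h_i)+\sum_{k=1}^K\frac{g_\theta^{(k)}(\tilde h_i)}{k!}S_{ik},\qquad\hat\Psi(\theta)=\frac1n\sum_{i\le n}Z_i(\theta). \tag{3.4}$$

The estimator $\hat f$ is the smallest minimizer of $|\hat\Psi(\theta)|$ over $|\theta-\tilde f|\le\tau/2$, truncated to $[-L,L]$. Put

$$\varsigma^2=\frac\tau N+\frac1{N\tau Tb^d}.$$

**Theorem 4** *Suppose that*

$$\Lambda^5(\delta+N^{-1})\le\tau\le\Lambda^{-1},\qquad b^s\ge N^{-1}. \tag{3.5}$$

*For the within version, assume $P\in\mathcal P$ and $Tb^d\ge\Lambda^3$. For the pooled version, assume $P\in\mathcal P_0$ and $NTb^{2s+d}\ge\Lambda^2$. Then, for $N\ge C$,*

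$$E|\hat f-f|\le C(\tau^{1+\beta}+b^s+\varsigma).$$

About $N\tau$ firms lie within $\tau$ of the frontier. The terms $b^s$ and $(N\tau Tb^d)^{-1/2}$ are the bias and standard deviation one would have if these firms shared one production function.

**Remark 1 Choice of the bandwidths.** *For $T<N^\nu$, the rate $r$ results from*

$$\tau_*=\min(Nr^2,r^\gamma),\qquad b\asymp r^{1/s}, \tag{3.6}$$

*with logarithmic adjustments where (3.5) requires them. These choices depend on $s$ and $\beta$.*

## 4 Confidence sets

The estimator is based on an average over firms, so inference can use the normal distribution. With $z_{1-\alpha/2}$ the standard normal quantile, define

$$\mathcal C=\Big\{\theta:\ |\theta-\tilde f|\le\frac\tau2,\quad\Big|\sum_{i\le n}Z_i(\theta)\Big|\le z_{1-\alpha/2}\Big(\sum_{i\le n}Z_i(\theta)^2\Big)^{1/2}\Big\}.$$

**Theorem 5** *Let $N\to\infty$ under the conditions of Theorem 4, with $\varsigma\to0$ and $\tau^{1+\beta}+b^s=o(\varsigma)$. Assume also that $\mathrm{Var}(\epsilon_{it}\mid\text{type},x_{it})$ is bounded below by a fixed positive constant. Then, uniformly over these laws,*

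$$P(f\in\mathcal C)\to1-\alpha,\qquad\sup_{\theta\in\mathcal C}|\theta-f|=\mathcal O_p(\varsigma).$$

Neither the noise distribution nor $q$ has to be estimated.

**Remark 2 Size of the confidence set.** *Let $T\asymp N^\kappa$ with $\kappa_1<\kappa<\kappa_3$, so that $NT\tau_*r^\nu\asymp1$. Divide both bandwidths in (3.6) by a sequence $\ell_N\to\infty$ with $\ell_N\le\Lambda$. The pooled version then satisfies the bandwidth conditions of Theorem 5, with $\varsigma\asymp r\ell_N^{(d+1)/2}$. The set therefore shrinks at the minimax rate, up to an arbitrarily slowly growing factor. The same holds for the within version, and hence with endogenous inputs, if $rT^{s/d}$ grows like a positive power of $N$.*

## 5 Numerical illustration

Take $s=2$ and $d=3$, the setting of the railway example of Kneip and Simar (1996). Table 1 reports the exponent $a$ in the rate $N^{-a}$, ignoring factors $N^{o(1)}$. The first two rows are their upper bounds, which do not use smoothness of $q$.

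| | $T=N^{1/2}$ | $T=N$ | $T=N^2$ | $T=N^3$ |
|---|---|---|---|---|
| Bound (1.1) | 1/7 | 2/7 | 4/7 | 6/7 |
| Their bound for parallel functions | 1/4 | 1/2 | 1/2 | 1/2 |
| Optimal, $\beta=1$, over $\mathcal P_0$ or $\mathcal P$ | 2/7 | 1/2 | 8/11 | 10/11 |
| Optimal, $\beta=3$, over $\mathcal P_0$ | 2/5 | 8/15 | 8/11 | 10/11 |
| Optimal, $\beta=3$, over $\mathcal P$ | 1/3 | 8/15 | 8/11 | 10/11 |

Table 1: Exponents of the rates of convergence

In each column, a Lipschitz inefficiency density yields at least the exponent previously obtained by assuming that all firms share one technology up to a shift.

## 6 Conclusions

When the inefficiency density is smooth and positive at the boundary, the accuracy of individual production functions does not limit the accuracy of the frontier. Firms near the frontier can be pooled although their technologies differ. The optimal pointwise rate has four regimes, and endogenous inputs add the single term $T^{-s/d}$.

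Some questions remain open. They include the exact subpolynomial factors, the rate over $\mathcal P_0^*$ in the third regime, adaptation to $s$ and $\beta$, and dependence over time. The logarithmic powers in (3.5) were chosen to simplify the proofs and are not guidance for small panels.

## Appendix A Upper bounds

In A.1–A.3 the conditions of Theorem 4 hold and $N$ is large. They imply

$$\delta/\tau\le\Lambda^{-5},\qquad Tb_0^d=\Lambda\delta^{-2}\ge\Lambda^{13},\qquad J\le C\Lambda,\qquad n_{lj}\ge c\,\delta^{-2}2^{-jd}. \tag{A.1}$$

### A.1 The local estimators

Consider first the pooled version, and let $G_j=b_j^{-d}\int U_jU_j'\rho$. By (iv), its eigenvalues lie in $[c,C]$. Bernstein's inequality, applied to each entry, gives

$$P(\|\bar G_j-G_j\|>b_j^s)\le C\exp(-cNTb_j^{2s+d})\le Ce^{-c\Lambda^2}.$$

Hence $\|\bar G_j-G_j\|\le b_j^s$ for all $j\le J$, except with probability at most $N^{-3}$. We condition throughout on the firms $i>n$ and assume this event. Its complement contributes at most $CN^{-3}$ to all risks and probabilities. In both versions, the $Z_i$ are then i.i.d.

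Let $\mathcal G_i$ be generated by the type of firm $i$, its data in $I_0$ and, in the within version, all its inputs. Write $E_i$ and $\|\cdot\|_p$ for expectation and $L^p$ norm given $\mathcal G_i$. The blocks $I_1,\ldots,I_K$ are conditionally independent.

**Lemma 1** *There are events $\Omega_i\in\mathcal G_i$, defined in the same way for every firm, with $P(\Omega_i^c)\le N^{-3}$ and the following properties. On $\Omega_i$, for $l\ge1$ and $j\le J$,*

$$|\tilde h_i-h_i(x_0)|\le C\delta,\qquad|E_i\hat h_{ilj}-h_i(x_0)|\le Cb_j^s,$$

$$\|\hat h_{ilj}-E_i\hat h_{ilj}\|_2\le Cn_{lj}^{-1/2},\qquad\|\hat h_{ilj}-E_i\hat h_{ilj}\|_4\le Cn_{lj}^{-1/2}(1+n_{lj}^{-1})^{1/4}.$$

*If the noise variance is bounded below, the $L^2$ norm is also at least $cn_{lj}^{-1/2}$.*

*Proof.* Every within matrix that is used has $n_{lj}\ge c\Lambda^2$. Given the type, its expectation has eigenvalues bounded above and below. By Bernstein's inequality, all $O(\Lambda^2)$ such matrices of firm $i$ have eigenvalues in $[c,C]$, except with probability at most $N^{-4}$.

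A within estimator then has the form $\sum_tw_ty_{it}$. Its weights reproduce polynomials of degree less than $s$ and satisfy

$$\sum|w_t|\le C,\qquad\sum w_t^2=e'\hat G^{-1}e/n_{lj}\asymp1/n_{lj}.$$

Taylor's formula and (iii) give the bias and moment bounds. The noise in the pilot is sub-Gaussian with variance parameter $C\delta^2/\Lambda$. It is therefore at most $C\delta$, except with probability at most $N^{-4}$. These two events define $\Omega_i$.

In the pooled version, let $a_j$ be the bounded vector of scaled Taylor coefficients of $h_i$ at $x_0$. Then

$$E_i\hat h_{ilj}=e'\bar G_j^{-1}\{G_ja_j+O(b_j^s)\}=h_i(x_0)+O(b_j^s).$$

The estimator is a sum of $|I_l|$ independent terms, whose $p$th absolute moments are at most $Cb_j^dn_{lj}^{-p}$ for $p=2,4$. Its second and fourth central moments are thus at most $Cn_{lj}^{-1}$ and $C(n_{lj}^{-2}+n_{lj}^{-3})$. If the noise variance is bounded below, conditioning on the inputs bounds the variance below by $c\,e'\bar G_j^{-1}G_j\bar G_j^{-1}e/n_{lj}\ge c/n_{lj}$. ∎

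### A.2 The corrected scores

Put $v=(\tau^2Tb^d)^{-1/2}$, so that $\tau(1+v^2)=N\varsigma^2$.

**Lemma 2** *Let $|\theta-f|\le\tau$. The following hold on $\Omega_i$.*

*(a) If $u_i>4\tau$, then $Z_i(\theta)=g_\theta(h_i(x_0))=0$.*

*(b) $|E_iZ_i(\theta)-g_\theta(h_i(x_0))|\le Cb^s/\tau$.*

*(c) We have*

$$Z_i(\theta)=g_\theta(\tilde h_i)+g_\theta'(\tilde h_i)(\hat h_{i1J}-E_i\hat h_{i1J})+R_i,\qquad\|R_i\|_2\le C\Lambda^{-1/2}(1+v).$$

*(d) $\|Z_i(\theta)\|_2+\tau\|Z_i'(\theta)\|_2\le C(1+v)$ and $\|Z_i(\theta)\|_4\le C(1+v)\{1+(Tb^d)^{-1}\}^{1/4}$.*

*Proof.* (a) Both $(\theta-h_i(x_0))/\tau$ and $(\theta-\tilde h_i)/\tau$ exceed 2, and there $\Gamma$ vanishes identically.

(b) By (3.1),

$$\|g_\theta^{(k)}\|_\infty/k!\le(C\Lambda/\tau)^k,\qquad1\le k\le K+1. \tag{A.2}$$

Put $\xi=h_i(x_0)-\tilde h_i$. The remainder in the Taylor expansion of $g_\theta(\tilde h_i+\xi)$ to order $K$ is at most $(C\Lambda\delta/\tau)^{K+1}\le N^{-1}\le b^s/\tau$. Since $S_{i1}=\hat h_{i1J}-\tilde h_i$ and $\|g_\theta'\|_\infty\le C/\tau$, the term $k=1$ has bias at most $Cb^s/\tau$.

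For the other terms, set $\mu_{lj}=E_i\Delta_{ilj}$ for $j\le J$, and $\mu_{l,J+1}=h_i(x_0)-E_i\hat h_{ilJ}$. Then

$$\sum_{j=0}^{J+1}\mu_{lj}=\xi,\qquad|\mu_{lj}|\le C\delta2^{-sj}.$$

Write $|\mathbf j|=j_1+\cdots+j_k$. By independence of the blocks,

$$\xi^k-E_iS_{ik}=\sum_{\mathbf j\in\{0,\ldots,J+1\}^k,\ |\mathbf j|>J}\ \prod_{l=1}^k\mu_{lj_l}.$$

For $|\mathbf j|>J$ we have $2^{-s|\mathbf j|}\le2^{-sJ}2^{-s|\mathbf j|/(J+1)}$. Summing $k$ geometric series gives

$$|\xi^k-E_iS_{ik}|\le(C\Lambda\delta)^k2^{-sJ}.$$

By (A.1) and (A.2), the total bias of the terms $k\ge2$ is at most

$$2^{-sJ}\sum_{k\ge2}(C\Lambda^2\delta/\tau)^k\le C\Lambda^{-1}2^{-sJ}\delta/\tau=C\Lambda^{-1}b^s/\tau.$$

(c) and (d). Let $\zeta_j=\max(1,\delta^22^{jd})$. Lemma 1 and (A.1) give

$$\|\Delta_{ilj}\|_2\le C\delta2^{jd/2},\qquad\|\Delta_{ilj}\|_4\le C\delta2^{jd/2}\zeta_j^{1/4}.$$

Since $\delta\le1$, we have $\prod_l\zeta_{j_l}\le\zeta_J$ whenever $|\mathbf j|\le J$. The sum (3.3) has at most $(J+1)^k$ terms. Independence and Minkowski's inequality therefore yield

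$$\|S_{ik}\|_2\le(C\Lambda\delta)^k2^{Jd/2},\qquad\|S_{ik}\|_4\le(C\Lambda\delta)^k2^{Jd/2}\zeta_J^{1/4}.$$

Now $2^{Jd/2}\delta/\tau=\Lambda^{1/2}v$. The terms $k\ge2$ of (3.4) thus have total $L^2$ norm at most

$$2^{Jd/2}\sum_{k\ge2}(C\Lambda^2\delta/\tau)^k\le C\Lambda^{-1/2}v.$$

Their $L^4$ norm obeys the same bound multiplied by $\zeta_J^{1/4}$, and $\zeta_J\le\Lambda\{1+(Tb^d)^{-1}\}$. The rest of $R_i$ is $g_\theta'(\tilde h_i)(E_i\hat h_{i1J}-\tilde h_i)=O(\delta/\tau)$. This proves (c).

Lemma 1 with $n_{1J}\asymp Tb^d$ now gives the bounds on $Z_i$ in (d). Finally, $\tau Z_i'$ is (3.4) with $\Gamma'$ in place of $\Gamma$, and (A.2) remains valid after this replacement. ∎

### A.3 Proof of Theorem 4

Let $F$ be the distribution function of $u_i$, and $\Pi$ its Taylor polynomial of degree $m$ at $0+$. By (ii), $|F(u)-\Pi(u)|\le Cu^{1+\beta}$ on $[0,\bar u]$. Also $|\Pi(z)|\ge c_0|z|/2$ for $|z|\le\tau$.

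For $|\theta-f|\le\tau$ and $z\in[1,2]$, the point $\tau z+f-\theta$ lies in $[0,3\tau]$. Hence (3.1) gives

$$\Psi(\theta)=\int W(z)F(\tau z+f-\theta)\,dz=\Pi(f-\theta)+O(\tau^{1+\beta}).$$

Put $Z_i^*=Z_i1_{\Omega_i}$. Since $F(4\tau)\le C\tau$, Lemma 2 gives, uniformly over $|\theta-f|\le\tau$,

$$|EZ_i^*(\theta)-\Pi(f-\theta)|\le C(\tau^{1+\beta}+b^s),\qquad EZ_i^*(\theta)^2+\tau^2EZ_i^{*\prime}(\theta)^2\le CN\varsigma^2. \tag{A.3}$$

Every continuously differentiable function $X$ satisfies

$$\sup_{|\theta-f|\le\tau}|X(\theta)|\le|X(f)|+\int_{f-\tau}^{f+\tau}|X'|. \tag{A.4}$$

Apply this to $n^{-1}\sum_i(Z_i^*-EZ_i^*)$. By (A.3), the variable

$$B=\sup_{|\theta-f|\le\tau}\Big|\frac1n\sum_{i\le n}Z_i^*(\theta)-\Pi(f-\theta)\Big|$$

satisfies $EB\le C(\tau^{1+\beta}+b^s+\varsigma)$.

Let $\Omega$ be the event that all $\Omega_i$ occur and $\min_{i\le n}u_i\le\tau/4$. Then $P(\Omega^c)\le N^{-2}+e^{-cN\tau}\le2N^{-2}$. On $\Omega$ we have $|\tilde f-f|\le\tau/2$. The search interval thus contains $f$ and lies within $\tau$ of it. Every $\theta$ in that interval satisfies

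$$\tfrac12c_0|\theta-f|\le|\hat\Psi(\theta)|+B. \tag{A.5}$$

At the minimizer, $|\hat\Psi(\theta)|\le|\hat\Psi(f)|\le B$. Hence $|\hat f-f|\le4B/c_0$ on $\Omega$. Outside $\Omega$ the error is at most $2L$, and the theorem follows. ∎

### A.4 The upper bounds in Theorems 1–3

Since $r\ge1/N$, we may assume that $N$ is large.

*The case $T\ge N^\nu$.* Here $r=1/N$, and we use $\tilde f$ truncated to $[-L,L]$. The pilot bound in Lemma 1 requires only that $b_0$ be small and $Tb_0^d\ge\Lambda^2$, and both hold. Moreover $E\min_{i\le n}u_i\le C/N$ by (ii). The risk over $\mathcal P$ is therefore at most $C(\delta+1/N)\le C\Lambda/N$. It is $O(1/N)$ when $\kappa>\nu$.

*The case $T<N^\nu$.* Put $\delta_0=T^{-1/\nu}>1/N$, and note that $r\le\delta_0\le\delta\le\Lambda^{1/2}\delta_0$. We have

$$r^\gamma/\delta_0=(r/r_1)^\gamma,\qquad Nr^2/\delta_0\ge Nr_3^2/\delta_0=(N\delta_0)^{(\nu-2)/(\nu+2)}. \tag{A.6}$$

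Hence $\tau_*\ge\delta_0$. The definition of $\tau_*$ and the inequalities $r\ge r_2$, $r\ge r_3$ also give

$$\tau_*^{1+\beta}\le r,\qquad\tau_*/N\le r^2,\qquad NT\tau_*r^\nu\ge1. \tag{A.7}$$

If $r^\gamma>\Lambda^{-7}$, the estimator zero has risk at most $C\Lambda^Ar$. Otherwise take $\tau=\Lambda^6\tau_*$, and let $b$ be the smallest $b_j\ge r^{1/s}$. Then (3.5) holds, and $NTb^{2s+d}\ge r^{-\gamma}\ge\Lambda^7$. The pooled version of Theorem 4 and (A.7) prove the upper bound in Theorem 1(a).

If $\kappa_1<\kappa<\nu$, both ratios in (A.6) grow at least like positive powers of $N$. We may then take $\tau=\tau_*$, and the risk is $O(r)$. This gives Theorem 1(b).

For Theorem 2, use the within version with $\tau=\Lambda^6\tau_*$ and the smallest $b_j\ge\max\{r^{1/s},(\Lambda^3/T)^{1/d}\}$. Such a bandwidth exists by (A.1).

For Theorem 3, apply the estimator at every $x_0\in D_0$ and integrate the risk bound. ∎

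### A.5 Proof of Theorem 5

Since $\Gamma^2$ is not constant, there is a closed interval in $(1,2)$ on a neighbourhood of which $|\Gamma|$ and $|\Gamma'|$ are bounded below. With probability at least $c\tau$, the event $\Omega_i$ occurs and $u_i/\tau$ lies in that interval.

The two leading terms in Lemma 2(c) are conditionally orthogonal. On this event, the variance lower bound in Lemma 1 therefore gives $\|Z_i(f)\|_2\ge c(1+v)$. Together with (A.3), this shows that

$$V:=EZ_i^*(f)^2\asymp N\varsigma^2.$$

By (A.3) and undersmoothing, $\sqrt n\,|EZ_i^*(f)|/\sqrt V\to0$. By Lemma 2(a) and (d),

$$\frac{EZ_i^*(f)^4}{nV^2}\le\frac C{N\tau}+\frac C{N\tau Tb^d}\to0.$$

Lyapunov's theorem gives $\sum_iZ_i^*(f)/\sqrt{nV}\to N(0,1)$ in distribution. Chebyshev's inequality gives $\sum_iZ_i^*(f)^2/(nV)\to1$ in probability. All bounds are uniform and $P(\Omega)\to1$, which proves the coverage statement.

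By (A.3), (A.4) and Minkowski's inequality, $E\sup_{|\theta-f|\le\tau}Z_i^*(\theta)^2\le CN\varsigma^2$. The definition of $\mathcal C$ then yields $\sup_{\mathcal C}|\hat\Psi|=\mathcal O_p(\varsigma)$. Now apply (A.5). ∎

## Appendix B Lower bounds

We use the lemmas of Le Cam and Assouad in the following forms (Tsybakov (2009), Chapter 2). Call two laws *close* if the total variation distance between their sample distributions is at most $1/2$. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/2$ suffices.

- If two close laws have frontiers at distance $\omega$, the minimax risk is at least $\omega/4$.
- Suppose that laws are indexed by a hypercube, that neighbours are close, and that each coordinate changes the frontier on its own cell by $\omega'$ in $L^1$. Then the integrated minimax risk is at least $\omega'/4$ times the dimension of the hypercube.

The noise is always $N(0,\sigma^2)$, and the inputs are uniform except in B.4. Here $b$ and $\tau$ are free parameters.

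Fix a smooth function $\varphi$ with values in $[0,1]$ and support in $(-1/2,1/2)^d$. Let it equal one at the origin and on a set of volume at least $44/45$. There is $c_1>0$ such that

$$h(x)=\alpha+\sum_z\xi_z\,\varphi\Big(\frac{x-z}b\Big) \tag{B.1}$$

belongs to $\mathcal H(s,L)$ whenever $b\le1$, $|\alpha|\le3/2$, $|\xi_z|\le c_1b^s$, and the centres $z$ lie on a grid of mesh $b$. The cube of side $b$ centred at $z$ is called a cell.

Condition (ii) holds whenever $q-1\in\mathcal H(\beta,1/2)$ on $[0,1/2]$.

### B.1 The terms $r_4$, $r_2$ and $r_3$

Under the reference law, $h\equiv\alpha$ with $\alpha$ uniform on $[-1,0]$.

*The term $r_4$.* Adding $1/(2N)$ to $\alpha$ gives a close law. This proves the bound for both losses.

*The term $r_2$.* Take a smooth $\psi$ supported on $[-1,1]$ with $\psi(0)=1$. For $\tau\le1$ and small $\omega/\tau$, consider

$$h(x)=\alpha+\omega\,\psi(\alpha/\tau)\sum_z\vartheta_z\,\varphi\Big(\frac{x-z}b\Big),\qquad\vartheta_z\in\{0,1\},\quad b^s=\omega\|\psi\|_\infty/c_1. \tag{B.2}$$

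This is increasing in $\alpha$, so the frontier is $\omega\sum_z\vartheta_z\varphi((x-z)/b)$.

At any $x$, we have $h(x)/\tau=\Phi(\alpha/\tau)$, where $\Phi(w)=w+\lambda\psi(w)$ for some $0\le\lambda\le\omega/\tau$. On its support, the density of $h(x)$ is $(\Phi^{-1})'(y/\tau)$. The function $(\Phi^{-1})'-1$ and its first $m$ derivatives are $O(\lambda)$. Hence $q-1$ has Hölder norm at most $C\omega/\tau^{1+\beta}$.

Revealing the $\alpha_i$ can only increase divergences. Since $\psi(\alpha/\tau)\ne0$ with probability at most $\tau$, changing one $\vartheta_z$ gives a divergence of at most

$$CN\tau Tb^d\omega^2\le CNT\tau\omega^\nu.$$

Choose $\tau=r_2^\gamma$ and $\omega=cr_2$ with $c$ small. The laws then belong to $\mathcal P_0^*$, and neighbours are close. One cell centred at $x_0$ gives the pointwise bound. Using of order $b^{-d}$ cells in $D_0$ gives the integrated bound.

*The term $r_3$.* We need only consider $r_3\ge\max(r_2,r_4)$. Put $\tau=Nr_3^2$ and $\omega=cr_3$. Then $\tau\ge r_3$. Also $\tau\le r_3^\gamma\le1$, because $NT\tau r_3^\nu=1\le NTr_3^{\nu+\gamma}$.

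Use (B.2) with one active cell, centred at $x_0$, and give $\alpha$ the density

$$\frac{1+(\omega/\tau)\psi'(\alpha/\tau)}{1+\omega},\qquad-1\le\alpha\le0.$$

Then $h(x_0)$ is exactly uniform on $[-1,\omega]$, so the law belongs to $\mathcal P_0$. The $\chi^2$ divergence of this density from the uniform one is at most $C\omega^2/\tau$. By the chain rule, the divergence of the sample from the reference law is at most

$$CN\omega^2/\tau+CNT\tau\omega^\nu=C(c^2+c^\nu).$$

The two laws are close for small $c$. ∎

### B.2 Moment matching

Put $M=4m+4$. Let $k\ge2$ be an integer, $0<a\le1/4$ and $0<\omega\le a/k^2$. Call a function *$k$-null* if it is orthogonal to all polynomials of degree less than $k$.

**Lemma 3** *(a) There is $\chi\in C^m(\mathbb R)$, supported on $[-a,0]$, such that $\|\chi^{(j)}\|_\infty\le Ck^Ma^{-1-j}$ for $0\le j\le m$ and*

$$H=1_{(0,\omega]}-\omega\chi$$

*is $k$-null.*

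*(b) Suppose that $Tb^da^2\le1$ and that the $T$ inputs are independent with densities at most $3/2$. Fix $\alpha$ and a cell. Let $\phi_y$ be the conditional density, given the inputs, of the outputs in that cell when $\xi_z=y-\alpha$ in (B.1). Every integrable $k$-null function $H^*$ supported on $[-a,a]$ satisfies*

$$E\Big\|\int H^*(y)\phi_y\,dy\Big\|_{L^1}\le C2^{-k}\|H^*\|_{L^1}.$$

*Proof.* (a) By rescaling, it suffices to treat $a=1$. Let $\pi$ be a polynomial of degree less than $k$. Markov's inequality states that $\|\pi'\|_\infty\le2k^2\|\pi\|_\infty$ on $[-1,0]$. Thus $|\pi|\ge\|\pi\|_\infty/2$ on a subinterval of length $1/(4k^2)$. With the weight $w(y)=\{-y(1+y)\}^{m+1}$ on $[-1,0]$, this gives

$$\|\pi\|_\infty\le Ck^{m+2}\|\pi\|_{L^2(w)}. \tag{B.3}$$

Taylor's formula at zero and Markov's inequality also give $|\pi|\le e^2\|\pi\|_\infty$ on $[0,k^{-2}]$.

The functional $\pi\mapsto\omega^{-1}\int_0^\omega\pi$ therefore has norm at most $Ck^{m+2}$ in $L^2(w)$. By (B.3), its representing polynomial $\pi^*$ satisfies $\|\pi^*\|_\infty\le Ck^{2m+4}$. Take $\chi=w\pi^*$, extended by zero, and bound its derivatives by Markov's inequality.

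(b) Suppose that $n'$ inputs fall in the cell. Then $\phi_y$ is a fixed Gaussian density translated by $y$ times a vector of length at most $\sqrt{n'}$. The $k$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{k!}$, so

$$\|\partial_y^k\phi_y\|_{L^1}\le(n'/\sigma^2)^{k/2}\sqrt{k!}.$$

Taylor's formula at $y=0$ bounds the norm in the lemma by

$$\|H^*\|_{L^1}\frac{(a^2n'/\sigma^2)^{k/2}}{\sqrt{k!}}\le\|H^*\|_{L^1}\,2^{-k}e^{2a^2n'/\sigma^2}.$$

Finally, $Ee^{2a^2n'/\sigma^2}\le\exp(CTb^da^2)\le C$. ∎

### B.3 The term $r_1$

We may assume $T\le N^\nu$, since otherwise $r_1\le r_4$. Take

$$a=cT^{-1/\nu},\qquad b^s=2a/c_1,\qquad k=\lceil C'\Lambda\rceil,\qquad\omega=c'a^{1+\beta}k^{-M}.$$

For small $c$ and $c'$, Lemma 3 applies and $\omega\chi\in\mathcal H(\beta,1/8)$.

For a density $p$ on $[-a,\omega]$, define a *rough firm* by (B.1) as follows. The grid covers $\mathbb R^d$ and has a uniform random shift, and $\alpha$ is uniform on $[-a,0]$. We set $\xi_z=Y_z-\alpha$, where each $Y_z$ has density $p$. All these variables are independent.

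At every $x$, the value $h(x)$ is distributed as $(1-X)\alpha+XY$. Here $X$ is independent of $(\alpha,Y)$, takes values in $[0,1]$, and equals one with probability at least $44/45$. Denote the resulting density by $\mathcal Tp$. This defines a linear operator $\mathcal T$ on $L^\infty[-a,\omega]$.

Conditionally on $X$, the operator has norm at most 4. Indeed, the density is bounded by $2\|p\|_\infty$ if $X\ge1/2$, and by $2\|p\|_{L^1}/a$ otherwise. Hence $\|\mathcal T-I\|\le5/45=1/9$.

Moreover, $\mathcal T$ preserves $k$-null functions, because $E\pi((1-X)\alpha+Xy)$ is a polynomial in $y$ of degree at most that of $\pi$. The Neumann series now shows that $H^*=\mathcal T^{-1}H$ is $k$-null and $\|H^*-H\|_\infty\le1/8$.

Thus $H^*\ge-1/4$ on $[-a,0]$ and $H^*\ge7/8$ on $(0,\omega]$. Consequently

$$p_0=a^{-1}1_{[-a,0]},\qquad p_1=p_0+2H^*/a$$

are probability densities.

Under law $j\in\{0,1\}$, a firm is rough with probability $a/2$ and then uses $p_j$. Otherwise its function is a constant, drawn under both laws from the nonnegative subdensity $1_{[-1,0]}-(a/2)\mathcal Tp_0$. At every $x$, the density of $h(x)$ is then $1_{[-1,0]}$ under the first law and $1_{[-1,\omega]}-\omega\chi$ under the second. Both laws belong to $\mathcal P_0^*$, and their frontiers are the constants $0$ and $\omega$.

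Given $\alpha$, the shift and the inputs, the cells of a rough firm are independent. At most $Cb^{-d}\le CN^\nu$ cells meet $D$. By Lemma 3(b), the two samples are within total variation distance $CN^{1+\nu}2^{-k}$, so they are close for large $C'$. Since $\omega\ge c\Lambda^{-M}r_1$, this completes the proofs of Theorems 1 and 3. ∎

### B.4 The term $T^{-s/d}$

Since $\mathcal P_0\subset\mathcal P$, only this term remains for Theorem 2. Use one cell $D_b$ centred at $x_0$, with

$$b^d=c/(TN^\eta),\qquad a=c_1b^s/2,\qquad k=\lceil C'\Lambda\rceil,\qquad\omega=c'ak^{-M},$$

where $c$ and $c'$ are small. The type of a firm is $(\alpha,Y,\lambda)$. Its function is (B.1) with $\xi=Y-\alpha$, so that $h(x_0)=Y$. Its inputs are i.i.d. with density

$$\rho_\lambda=\rho^0+\lambda\rho^1,\qquad\rho^0=\frac{1_{D\setminus D_b}}{1-b^d},\qquad\rho^1=1_{D_b}-b^d\rho^0.$$

For $\lambda\in[1/2,3/2]$, this density takes values in $[1/2,3/2]$.

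Let $l_0=\lceil1/\eta\rceil$, and fix distinct nodes $\lambda_0,\ldots,\lambda_{l_0}$ in $[1/2,3/2]$. Let $w_j$ be the Lagrange weights for which $\sum_jw_j\pi(\lambda_j)=\pi(0)$ for every polynomial $\pi$ of degree at most $l_0$. Expanding in powers of $\lambda$ and using $\|\rho^1\|_{L^1}=2b^d$, we obtain

$$\Big\|\sum_jw_j\rho_{\lambda_j}^{\otimes T}-(\rho^0)^{\otimes T}\Big\|_{L^1}\le C_\eta\sum_{l>l_0}\frac{(3Tb^d)^l}{l!}\le\frac{C_\eta}N. \tag{B.4}$$

Thus a signed combination of admissible designs imitates a design that never visits the cell.

Put $\Theta(y)=\omega\int_{-\infty}^y(\chi-2\cdot1_{[-1,-1/2]})$. Since $\int\chi=1$, it vanishes outside $[-1,0]$. Define

$$p(\alpha,y)=(4a)^{-1}1\{-1\le y\le0,\ |y-\alpha|\le2a\},$$

$$Q_1(\alpha,y)=a^{-1}1_{[-a,0]}(\alpha)H(y),\qquad Q_2(\alpha,y)=\partial_y\big\{\Theta(y)\,a^{-2}(a-|y-\alpha|)_+\big\}.$$

Lemma 3 gives $|\omega\chi|\le Cc'$, $|\Theta|\le Cc'a$ and $|\Theta'|\le Cc'$. Hence $|Q_2|\le Cc'p$, and $p+Q_1\ge p/2$ for small $c'$. We also have $\int Q_2\,dy=0$ and $\int Q_2\,d\alpha=\Theta'(y)$.

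Give $(\alpha,Y,\lambda=\lambda_j)$ the densities

$$\frac p{l_0+1}\qquad\text{and}\qquad\frac{p+Q_1}{l_0+1}+w_jQ_2$$

under the two laws. Both are probability densities if $c'$ is small enough, depending on $\eta$. Since $\sum_jw_j=1$, the densities of $Y$ are $1_{[-1,0]}$ and

$$1_{[-1,0]}+H+\Theta'=1_{[-1,\omega]}-2\omega1_{[-1,-1/2]}.$$

Both laws belong to $\mathcal P$, and their frontiers at $x_0$ are $0$ and $\omega$.

It remains to compare the data of one firm. By Lemma 3(b), $Q_1$ contributes at most $C2^{-k}$ to the total variation distance.

In the contribution of $Q_2$, replace $\sum_jw_j\rho_{\lambda_j}^{\otimes T}$ by $(\rho^0)^{\otimes T}$. By (B.4), this costs at most $C_\eta\|Q_2\|_{L^1}/N\le C_\eta c'/N$. After the replacement no input falls in $D_b$, so the data do not depend on $Y$. The contribution then vanishes, because $\int Q_2\,dy=0$.

For large $C'$ and small $c'$, the distance for one firm is at most $1/(2N)$, and the two laws are close. Therefore

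$$\mathcal R(\mathcal P)\ge c_\eta\Lambda^{-M}(TN^\eta)^{-s/d}.$$

Since $\eta>0$ is arbitrary, Theorem 2 follows. ∎
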